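# A Product Law for the Long-Horizon Error of Corruption-Tolerant Distributed Convex Optimization over Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server minimizes an average of convex losses over a ball of radius $R$ in $\mathbb R^p$. The losses are $K$-Lipschitz on the doubled ball and need not be smooth. Workers receive the parameter through Gaussian noise of level $\sigma_d$ and return gradients over separate links with Gaussian noise of level $\sigma_u$. An adversary alters the gradients, subject to a long-term budget on the individual corruption norms. Methods that follow the mean gradient can stall at an error of order $K\sigma_d$. We show that over long horizons the optimal error is governed instead by the product $\sigma_d\sigma_u$.

Let $\Gamma=KR/(\sigma_d\sigma_u)$, and suppose that $K\ge\sigma_u$ and $R\gtrsim\sigma_d\sqrt{p\log\Gamma}$. Once the number of rounds $n$, discounted for corruption, exceeds $\Gamma^{O(p)}$, the minimax suboptimality gap equals $\sigma_d\sigma_u$ up to factors polylogarithmic in the numbers of rounds and workers. If also $K/\sigma_u\ge3R/\sigma_d$, the gap is $\Theta(p^2\sigma_d\sigma_u/\log n)$ for all large $n$, with absolute constants. Any error far below $K\sigma_d\sqrt p$ requires a number of replies exponential in $p$. One ingredient is a nearly Lipschitz stability estimate for optimal transport potentials with a truncated Gaussian source.

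**Index Terms:** Distributed optimization, Noisy channels, Adversarial corruptions, Minimax rates, Optimal transport

## I. Introduction

Analog distributed learning is exposed to noise twice in every round. Uplink noise is added to a gradient, so it can be averaged away. Downlink noise moves the point at which the gradient is computed, so it creates a bias. Wang and Tan [1] studied a system with both kinds of noise and a budgeted adversary. For $M$-smooth losses and a common noise level $\sigma$, their mirror descent algorithm RDGD has a guarantee containing a term of order $(M+1)\sqrt p\,\sigma R$, which does not decay with time. They asked for information-theoretic lower bounds, and proposed studying a budget that charges each worker's corruption separately.

We adopt that budget and ask how much of this floor is forced on every server. The mean reply is the gradient of a smoothed loss, and following it does leave a floor. For example, if $p=1$ and $L(\theta)=K\max\{\theta,-\theta/2\}$, the mean reply vanishes near $-0.43\sigma_d$. The gap there exceeds $K\sigma_d/5$, however clean the uplink is.

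The distribution of the replies carries much more information than their mean. Gradients of convex functions are monotone, so a returned gradient reveals something about where it was computed. We show that a better uplink can therefore compensate for a worse downlink. Up to logarithms, and under the conditions stated below, the two noise levels enter the optimal error only through their product.

### A. Main Contributions

Throughout, $K\ge\sigma_u$ and $R\ge2\sigma_d\sqrt p$. There are $m$ workers and $T$ rounds, the corruption budget is $C(T)$, and
$$\Gamma=\frac{KR}{\sigma_d\sigma_u},\qquad n=\frac{T}{\max\{1,\,C(T)^2/\sigma_u^2\}}.$$

1. We give an algorithm based on optimal transport whose gap is $O(p^2\sigma_d\sigma_u\log^2\Gamma)$, provided that $n\ge\Gamma^{O(p)}$ and $R\gtrsim\sigma_d\sqrt{p\log\Gamma}$ (Theorem 1). In fixed dimension with equal noise levels, polynomially many rounds thus reduce the error from order $\sigma$ to $\tilde O(\sigma^2)$, without smoothness.

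2. We give a primal-dual algorithm whose gap is $O(p^2\sigma_d\sigma_u/\log n)$ once $\log n\gtrsim p+K^2/\sigma_u^2+\log(R/\sigma_d)$ (Theorem 2). Its error vanishes whenever $C(T)=o(\sqrt T)$.

3. We prove converses for all servers when the domain is the ball (Theorem 3). They match the first bound up to logarithmic factors. When $K/\sigma_u\ge3R/\sigma_d$ and $m\le n$, they match the second up to an absolute constant, including its dependence on dimension and corruption.

These results describe fundamental limits. The horizons are exponential in $p$, and Theorem 3 shows that this cannot be avoided at errors far below $K\sigma_d\sqrt p$.

### B. Related Works

Convergence over a noisy downlink is studied in [2], [3]. For direct model transmission, [3] recovers the noiseless rate by letting the signal-to-noise ratio grow with time. At fixed noise, the usual smoothing bounds [4] give a floor of $K\sigma_d\sqrt p$ for globally Lipschitz losses and $Mp\sigma_d^2/2$ for smooth ones. Recent results on adversarial gradient errors [5], [6] assume that the query point is exact.

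In statistics, an unobserved perturbation of a chosen input is called a Berkson error [7], and logarithmic rates are typical of Gaussian deconvolution [8]. Closest to our first algorithm is unlinked monotone regression [9], [10], where a monotone map is recovered by transporting the input law to the output law. We use the same idea. Optimization, however, needs pointwise control of the potential with nearly linear dependence on the error in the output law. The estimate of Delalande and Mérigot [11] is in $L^2$ and has exponent $1/2$.

Prékopa's theorem was applied to regularized transport in [12], and our Lemma 1 is a discrete, infinitesimal relative of Gaussian transport inequalities [13]. We also recall, without having been able to check it, that a 2026 OpenAI preprint on Brenier maps obtains a Lipschitz $L^2$ bound for potentials by moving the atoms of a discrete target. We claim no novelty for the $L^2$ step or for that interpolation. To go beyond $L^2$, we use the divisible sandpile [14] as a Calderón–Zygmund decomposition, a device we remember from work on weak-type bounds for Riesz transforms.

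The second algorithm uses Stefanski's imaginary-noise correction [15]. Its weight is a Jackson-type kernel in one scalar variable, in the spirit of the univariate measure-based bounds analyzed in [16]. The sharp converse uses the Gaussian smoothing of lattices [17].

### C. Outline

Section II gives the model. Sections III and IV present the two algorithms, Section V contains the converses, and Section VI concludes. Proofs are in the appendices.

## II. Problem Setting

### A. Losses

Let $B_r$ be the centered Euclidean ball of radius $r$, and let $\Theta\subseteq B_R$ be nonempty, closed and convex. Worker $i\in[m]$ holds a convex function $L_i:\mathbb R^p\to\mathbb R$ that is $K$-Lipschitz on $B_{2R}$. No growth condition is imposed outside that ball. The server seeks a minimizer $\theta^*$ of $L=\frac1m\sum_iL_i$ over $\Theta$.

### B. Noisy Channels and Corrupted Gradients

In round $t$, the server broadcasts a point $\theta_t\in\mathbb R^p$, which may depend on past replies and on private randomness. From worker $i$ it receives
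$$\tilde g_{i,t}=\nabla L_i\big(\theta_t+v_t^{(i)}\big)+\varepsilon_{i,t}+w_t^{(i)}.$$
The noises $v_t^{(i)}\sim\mathcal N(0,\sigma_d^2I)$ and $w_t^{(i)}\sim\mathcal N(0,\sigma_u^2I)$ are all independent, with $\sigma_d,\sigma_u>0$. The gradient exists almost surely. The corruptions must satisfy
$$\sum_{t=1}^T\Big(\sum_{i=1}^m\|\varepsilon_{i,t}\|\Big)^2\le C(T)^2. \tag{1}$$
The adversary may randomize, and it sees everything up to and including the current round's noises.

Budget (1) is the one proposed in the conclusion of [1]. The body of [1] charges only $\|\sum_i\varepsilon_{i,t}\|$. The two budgets agree for $m=1$. For $m\ge2$ the latter permits free changes to individual replies, and we do not claim our upper bounds for it.

The server knows $\Theta,K,R,\sigma_d,\sigma_u,T$ and $C(T)$, and outputs $\hat\theta\in\Theta$. For $\Theta=B_R$, the minimax gap is
$$\mathcal E=\inf_{\text{server}}\ \sup_{\text{losses, adversary}}\ \mathbb E\big[L(\hat\theta)-L(\theta^*)\big].$$

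### C. Preliminaries

We assume $K\ge\sigma_u$, $R\ge2\sigma_d\sqrt p$ and $n\ge1$, so $\Gamma\ge2$. The letter $A$ denotes a positive absolute constant that may change from line to line, while $A_0,A_1,A_2$ are fixed absolute constants. We write $\Pi_S$ for projection onto $S$ and $\varphi_s$ for the density of $\mathcal N(0,sI)$.

Replace $L_i(\theta)$ by $L_i(\sigma_d\theta)/(\sigma_d\sigma_u)$ and divide the replies by $\sigma_u$. Both noise levels become $1$, and $K,R,C(T)$ become $K/\sigma_u,\ R/\sigma_d,\ C(T)/\sigma_u$. Gaps are divided by $\sigma_d\sigma_u$, while $\Gamma$ and $n$ are unchanged. **Algorithms, lemmas and proofs use these normalized units.** In them,
$$K\ge1,\qquad R\ge2\sqrt p,\qquad \Gamma=KR,\qquad C(T)^2\le T/n.$$

## III. Removing the Downlink Bias by Optimal Transport

### A. The Algorithm

Let $\gamma$ be the standard Gaussian law conditioned on $B_r$, and put $\bar L_i(\theta)=\int L_i(\theta+x)\,\gamma(dx)$. Mean replies estimate differences of $\bar L_i$. It remains to estimate the bias $\bar L_i(\theta)-L_i(\theta)$.

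By Brenier's theorem [18], every compactly supported law is the image of $\gamma$ under the gradient of a convex function. This function, called the potential, is unique on the interior of $B_r$ up to a constant. For a finitely supported law it is a maximum of affine functions whose slopes are the atoms. Hence the law of the gradients at one broadcast point determines the bias at that point.

**Algorithm 1: Transport-Corrected Search**

1. Set $r=A_0\sqrt{p\log\Gamma}$. Choose a $(1/K)$-net $\Theta_0\subseteq\Theta$ of size at most $(3\Gamma)^p$, and set $N=\lfloor T/(2|\Theta_0|)\rfloor$. Write $\hat g_{i,t}=\Pi_{B_{K+r}}(\tilde g_{i,t})$.
2. For each $\theta\in\Theta_0$, run two blocks of $N$ rounds.
   - In the first, broadcast $U_t\theta$ with independent $U_t\sim\mathrm{Unif}[0,1]$. Set $\hat s_i(\theta)=\frac1N\sum_t\langle\theta,\hat g_{i,t}\rangle$.
   - In the second, broadcast $\theta$. Let $\tilde f_i$ be the potential of the empirical law of the $\hat g_{i,t}$ in this block. Set $\hat b_i(\theta)=\int\tilde f_i\,d\gamma-\tilde f_i(0)$.
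3. Output a minimizer of $\sum_i\big(\hat s_i(\theta)-\hat b_i(\theta)\big)$ over $\Theta_0$.

### B. Convergence Analysis

We need to know how far a potential moves when its target law is perturbed. Fix $r\ge1$. We first study a *soft maximum*
$$F(x)=\log\sum_{j=1}^k e^{\langle x,y_j\rangle-\psi_j},\qquad \pi_j(x)=e^{\langle x,y_j\rangle-\psi_j-F(x)}.$$
Let $X\sim\gamma$ and $\mathbb P(J=j\mid X)=\pi_j(X)$. Put $\mu_j=\mathbb P(J=j)$ and $\bar x_j=\mathbb E[X\mid J=j]$. We call the law of $y_J$ the *slope law* of $F$.

For $\phi\in\mathbb R^k$, write $\bar\phi(x)=\sum_j\pi_j(x)\phi_j$ and define
$$(\mathcal D\phi)_j=\phi_j-\mathbb E[\bar\phi(X)\mid J=j],\qquad (\mathcal Z\phi)_j=\mathbb E[\bar\phi(X)(X-\bar x_j)\mid J=j].$$
We have $\mathbb E[\phi'_J(\mathcal D\phi)_J]=\mathbb E\,\mathrm{Cov}(\phi_J,\phi'_J\mid X)$. Thus $\mathcal D$ is self-adjoint and positive semidefinite on $L^2(\mu)$. Its kernel consists of the constants, and its range consists of the vectors with mean zero.

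**Lemma 1.** *For every $\phi$, $\ \mathbb E\|(\mathcal Z\phi)_J\|^2\le\mathbb E(\mathcal D\phi)_J^2$.*

The proof is in Appendix A. For a density of height $H$, Lemma 1 loses a factor $\sqrt H$, which is polynomial in $\Gamma$ in our application. The next lemma, proved in Appendix B, reduces the loss to a logarithm.

**Lemma 2.** *Suppose that $0\le\rho_j\le H$, $\mathbb E\rho_J=1$ and $\mathcal D\phi=\rho-1$. Then*
$$\mathbb E\|(\mathcal Z\phi)_J\|\le6r(1+\log H).$$

For two laws $\nu,\tilde\nu$ and $h\ge0$, let
$$\Delta_h(\nu,\tilde\nu)^2=\inf\mathbb E\big(\|Y-\tilde Y\|-h\big)_+^2,$$
where the infimum is over couplings. Moving one target law to the other gives the following estimate, proved in Appendix C.

**Proposition 1.** *Let $f,\tilde f$ be convex and Lipschitz on $B_r$, and let $\nu,\tilde\nu$ be the images of $\gamma$ under their gradients. For every $h\ge0$ and every probability density $\rho\le H$ with respect to $\gamma$,*
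$$\Big|\int(f-\tilde f)(\rho-1)\,d\gamma\Big|\le8r(1+\log H)\,h+3r\sqrt H\,\Delta_h(\nu,\tilde\nu). \tag{2}$$

The Lipschitz constants do not appear in (2). We let $h$ absorb the uplink noise and $\Delta_h$ absorb the sampling error and the corruption.

**Theorem 1.** *There are absolute constants $A_0,A_1,A$ such that, if $R\ge A_0\sigma_d\sqrt{p\log\Gamma}$ and $n\ge\Gamma^{A_1p}$, Algorithm 1 satisfies*
$$\mathbb E[L(\hat\theta)-L(\theta^*)]\le A\,p^2\sigma_d\sigma_u\log^2\Gamma.$$

The bound depends on $K$ and $R$ only logarithmically. All broadcasts lie in $B_R$, so the gain does not come from extra transmit power. The proof is in Appendix D.

## IV. The Sharp Rate over Longer Horizons

### A. The Algorithm

Fix $u\in\Theta$, a guess $z\in B_K$ of a worker's subgradient at $u$, and a parameter $\Lambda\ge p+K^2$. Let
$$X\sim\mathcal N(0,2I),\qquad Y=\nabla L_i(u+X)-z. \tag{3}$$
The error caused by a displaced query enters the usual regret analysis through the single number $\langle X,Y\rangle$. We reweight the replies to make its mean small, which does not require either $X$ or $Y$ to be small. Set $s=p^2/\Lambda$ and
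$$q(\tau)=\left(\frac{\sin\sqrt{\tau/s}}{\sqrt{\tau/s}}\right)^{8(p+1)},\qquad \kappa(y)=\int_{B_{6\sqrt\Lambda}}\varphi_4(y-c)\,dc,$$
$$W(x,y)=q(x^\top y)\,\kappa(y),\qquad \Phi(x,y)=W(x,y)\,(1,x,y).$$
These functions extend to entire functions, and $W\ge0$ at real arguments. The server cannot observe $(X,Y)$, but it can estimate $\mathbb E\Phi(X,Y)$ by evaluating $\Phi$ at complex arguments.

**Algorithm 2: Reweighted Primal-Dual Descent**

1. Set $\Lambda=(\log n)/A_2$, $N=\lfloor\sqrt T\rfloor$ and $G=n^{1/16}$. Choose $u_1\in\Theta$ and set $z_{i,1}=0$.
2. For $k=1,\dots,N$, use $N$ rounds as follows.
   - In round $t$, draw independent $\delta_t,\xi_t,\xi'_t\sim\mathcal N(0,I)$ and broadcast $u_k+\delta_t$.
   - For each worker $i$, compute
   $$(\hat\Phi_0,\hat\Phi_1,\hat\Phi_2)=\frac1N\sum_t\operatorname{Re}\Phi\big(2\delta_t+\mathrm i\sqrt2\,\xi_t,\ \tilde g_{i,t}-z_{i,k}+\mathrm i\,\xi'_t\big).$$
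   - With $\omega=\max\{\hat\Phi_0,e^{-7\Lambda}\}$, set $\hat x_{i,k}=\Pi_{B_G}(\hat\Phi_1/\omega)$ and $\hat y_{i,k}=\Pi_{B_G}(z_{i,k}+\hat\Phi_2/\omega)$.
   - Update
   $$u_{k+1}=\Pi_\Theta\Big(u_k-\frac{2R}{G\sqrt N}\cdot\frac1m\sum_i\hat y_{i,k}\Big),\qquad z_{i,k+1}=\Pi_{B_K}\Big(z_{i,k}-\frac{2K}{G\sqrt N}\,\hat x_{i,k}\Big).$$
3. Output $\hat\theta=\frac1N\sum_{k=1}^Nu_k$.

### B. Convergence Analysis

The first lemma shows that the weight works for every loss in our class. It is proved in Appendix E.

**Lemma 3.** *Under (3),*
$$\mathbb E\,W(X,Y)\ge e^{-7\Lambda},\qquad \mathbb E\big[\langle X,Y\rangle W(X,Y)\big]\le\frac{10p^2}{\Lambda}\,\mathbb E\,W(X,Y).$$

The second controls both the variance of the estimator and its sensitivity to corruption. It is proved in Appendix F.

**Lemma 4.** *Let $\delta,\xi,\xi',v,w$ be independent standard Gaussian vectors, and for $g\in\mathbb R^p$ put*
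$$\Psi(g)=\Phi(2\delta+\mathrm i\sqrt2\,\xi,\ g-z+\mathrm i\,\xi').$$
*The supremum norm and the Lipschitz constant of $\Psi$ are at most a random variable $V=V(\delta,\xi,\xi')$ with $\mathbb EV^2\le e^{A\Lambda}$. Moreover,*
$$\mathbb E\,\Psi\big(\nabla L_i(u+\delta+v)+w\big)=\mathbb E\,\Phi(X,Y).$$

**Theorem 2.** *There are absolute constants $A_2,A$ such that, if*
$$\log n\ge A_2\Big(p+\frac{K^2}{\sigma_u^2}+\log\frac R{\sigma_d}\Big), \tag{4}$$
*Algorithm 2 satisfies*
$$\mathbb E[L(\hat\theta)-L(\theta^*)]\le\frac{A\,p^2\sigma_d\sigma_u}{\log n}.$$

Here $K$ and $R$ affect only the horizon from which the bound applies. The proof is in Appendix G.

## V. Information-Theoretic Lower Bounds

**Theorem 3.** *Under the standing assumptions of Section II, the following hold for an absolute constant $A$.*

*(a)* $\quad\displaystyle \mathcal E\ge\frac{\sigma_d\sigma_u}{A\log^4(2mT)}.$

*(b) If $K/\sigma_u\ge3R/\sigma_d$, then* $\quad\displaystyle \mathcal E\ge\frac{p^2\sigma_d\sigma_u}{A\,(p+\log(mn))}.$

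*(c)* $\quad\displaystyle \mathcal E\ge\frac{K\sigma_d\sqrt p}{A\,(mT)^{1/p}}.$

*Parts (a) and (c), and part (b) with $T$ in place of $n$, need no corruption. The losses used for (a) and (b) are $(2\sigma_u/\sigma_d)$-smooth, and those for (b) are also strongly convex.*

The proof is in Appendix H. Combining the three theorems gives the product law.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$\frac{1}{A\log^4(2mT)}\le\frac{\mathcal E}{\sigma_d\sigma_u}\le A\log^2T.$$
*If (4) holds, $m\le n$ and $K/\sigma_u\ge3R/\sigma_d$, then*
$$\frac{p^2\sigma_d\sigma_u}{A\log n}\le\mathcal E\le\frac{A\,p^2\sigma_d\sigma_u}{\log n}.$$
*Both statements remain true if the losses are required to be $M$-smooth, for any $M\ge2\sigma_u/\sigma_d$.*

For the first statement, note that $A_1p\log\Gamma\le\log T$. For the second, note that $p+\log(mn)\le3\log n$.

In the regime of the second statement, corruption acts very differently from the additive term $RC(T)/(m\sqrt T)$ in [1]. A budget $\sigma_uT^{a}$ with fixed $a<1/2$ changes the optimal gap only by a constant factor. A budget $\sigma_u\sqrt T/\log T$ slows the decay to $1/\log\log T$. This last conclusion uses the adversary's knowledge of the current noises.

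## VI. Conclusion

For convex Lipschitz losses, high signal-to-noise ratios and sufficiently long horizons, the minimax error of the analog protocol is $\sigma_d\sigma_u$ up to logarithmic factors. When $K/\sigma_u\ge3R/\sigma_d$, we also determined its asymptotic order exactly.

Two questions remain. The first is to find the exact logarithmic factors for horizons between those of Theorems 1 and 2. The second is to determine what survives when the server observes only the sum of the replies.

## Appendix A: Proof of Lemma 1

Let $\pi_j^\tau$ be the weights obtained by replacing $\psi$ with $\psi-\tau\phi$. Then $\log\pi_j^\tau(x)$ is jointly concave in $(x,\tau)$. Prékopa's theorem [19] states that marginals of log-concave functions are log-concave. Hence the smooth function
$$M_j(\tau,z)=\frac{\int_{B_r}\pi_j^\tau(x)\,e^{-\|x-z\|^2/2}\,dx}{\int_{B_r}e^{-\|x\|^2/2}\,dx}$$
is log-concave. At $(0,0)$ we have $M_j=\mu_j$ and
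$$\partial_\tau\log M_j=(\mathcal D\phi)_j,\qquad \partial_\tau\nabla_z\log M_j=-(\mathcal Z\phi)_j,\qquad -\nabla_z^2\log M_j=I-\mathrm{Cov}(X\mid J=j)\preceq I.$$
The Hessian of $-\log M_j$ is positive semidefinite, so
$$\|(\mathcal Z\phi)_j\|^2\le-\partial_\tau^2\log M_j=(\mathcal D\phi)_j^2-\frac{\partial_\tau^2M_j}{\mu_j}.$$
Multiply by $\mu_j$ and sum over $j$. The last terms cancel because $\sum_jM_j(\tau,0)=1$ for all $\tau$. ∎

## Appendix B: Proof of Lemma 2

Fix $\lambda>1$, and minimize
$$\tfrac12\,\mathbb E[\chi_J(\mathcal D\chi)_J]+\mathbb E[(\lambda-\rho_J)\chi_J]\qquad\text{over }\chi\ge0.$$
The quadratic term controls $\chi$ modulo constants. The nonnegative number $\mathbb E\chi_J$ has coefficient $\lambda-1>0$. Thus the objective is coercive and has a minimizer $\chi$.

Put $\rho'=\rho-\mathcal D\chi$ and $S=\{j:\chi_j>0\}$. The optimality conditions give $\rho'\le\lambda$, with equality on $S$. For $j\notin S$,
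$$\rho'_j=\rho_j+\mathbb E[\bar\chi(X)\mid J=j],$$
and both terms on the right are nonnegative. Therefore $0\le\rho'\le\lambda$ and $\mathbb E\rho'_J=1$. Three facts follow.

- $\mathbb P(J\in S)\le1/\lambda$.
- For $j\notin S$, $\ \|(\mathcal Z\chi)_j\|\le2r\,\mathbb E[\bar\chi(X)\mid J=j]\le2r\lambda$.
- Since $\mathcal D(\phi-\chi)=\rho'-1$, Lemma 1 gives $\mathbb E\|(\mathcal Z(\phi-\chi))_J\|^2\le\lambda$.

As $r\ge1$, Chebyshev's inequality yields
$$\mathbb P\big(\|(\mathcal Z\phi)_J\|>3r\lambda\big)\le2/\lambda.$$
Lemma 1 applied to $\phi$ bounds the same probability by $H/\lambda^2$. Hence
$$\mathbb E\|(\mathcal Z\phi)_J\|\le3r\Big(1+\int_1^H\frac2\lambda\,d\lambda+\int_H^\infty\frac H{\lambda^2}\,d\lambda\Big)=6r(1+\log H).\qquad∎$$

## Appendix C: Proof of Proposition 1

*Part 1: Soft maxima.* We first prove (2) for two soft maxima, with their slope laws as $\nu,\tilde\nu$.

A term of a soft maximum can be split into several terms with the same slope. This leaves the function unchanged and divides the term's mass in any prescribed proportions. Split both functions according to an optimal coupling. They then have the same masses $\mu_j>0$, and slopes $y_j$ and $y_j+d_j$ with
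$$\mathbb E(\|d_J\|-h)_+^2=\Delta_h^2.$$

For $a\in[0,1]$, use the slopes $y_j+ad_j$, and choose $\psi(a)$ to minimize $\int F\,d\gamma+\sum_j\mu_j\psi_j$. This objective is unchanged when a constant is added to $\psi$. On the hyperplane $\sum_j\mu_j\psi_j=0$ it is coercive and has a positive definite Hessian. Its stationarity condition is $\int\pi_j\,d\gamma=\mu_j$ for all $j$.

By the implicit function theorem, we obtain a smooth path $F_a$ with constant masses. By uniqueness, its endpoints are the two given functions, up to constants.

Fix $a$, and use the notation of Section III-B for $F_a$. Dots denote derivatives in $a$. Write
$$\ell_j(x)=\langle x,d_j\rangle-\dot\psi_j=\alpha_j+\langle x-\bar x_j,d_j\rangle,$$
which defines $\alpha_j$. Then $\dot F=\sum_j\pi_j\ell_j$ and $\dot\pi_j=\pi_j(\ell_j-\dot F)$. Since the masses are constant, every $\phi$ satisfies $\mathbb E[(\phi_J-\bar\phi(X))\ell_J(X)]=0$. Equivalently,
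$$\mathbb E[(\mathcal D\phi)_J\,\alpha_J]=\mathbb E\langle(\mathcal Z\phi)_J,d_J\rangle.$$

Let $\rho_j=\mathbb E[\rho(X)\mid J=j]$, and solve $(\mathcal D\phi)_j=\rho_j-1$. Then
$$\int\dot F\,(\rho-1)\,d\gamma=\mathbb E\big[\rho(X)\langle X-\bar x_J,d_J\rangle\big]+\mathbb E\langle(\mathcal Z\phi)_J,d_J\rangle.$$
Use $\|d_j\|\le h+(\|d_j\|-h)_+$ and $\mathbb E\rho_J^2\le H$. The first term has absolute value at most $2r(h+\sqrt H\Delta_h)$. By Lemmas 1 and 2, the second has absolute value at most $6r(1+\log H)h+\sqrt H\Delta_h$. Adding and integrating over $a$ proves (2).

*Part 2: Approximation.* Inequality (2) is homogeneous when the functions, the slopes and $h$ are scaled together. It therefore also holds for functions of the form
$$\epsilon\log\sum_je^{(\langle x,y_j\rangle-\psi_j)/\epsilon},$$
with slope laws supported on the $y_j$. Suppose the slopes are distinct and let $\epsilon\downarrow0$. The function converges uniformly to the maximum of its affine pieces, and its weights converge almost everywhere to the indicators of the corresponding cells.

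The quantity $\Delta_h$ is Lipschitz in each argument for the 2-Wasserstein distance. It is thus continuous under weak convergence on a compact set. This proves (2) for finite maxima of affine functions.

Finally, approximate $f$ and $\tilde f$ by maxima of their tangent planes along dense sequences of differentiability points. The approximations have uniformly bounded slopes and converge uniformly. Their gradients converge almost everywhere, because any limit of their subgradients at a point is a subgradient of the limit. Passing to the limit completes the proof. ∎

## Appendix D: Proof of Theorem 1

Take $A_0\ge2$, so that $1\le r\le R\le\Gamma$ and $K\le\Gamma$. Fix a worker, write $f=L_i$, and omit the worker index.

*Part 1: Ideal replies.* Let $v_t^\circ=v_t$ if $\|v_t\|<r$, and otherwise let $v_t^\circ$ be an independent draw from $\gamma$. Define $w_t^\circ$ in the same way. These vectors are independent with law $\gamma$. A replacement occurs in a given round with probability at most
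$$\eta=2\cdot2^{p/2}e^{-r^2/4}.$$
Put $Y_t=\nabla f(\theta_t+v_t^\circ)$ and $e_t=\hat g_t-Y_t-w_t^\circ$. Since $Y_t\in B_K$, we have $\|e_t\|\le2(K+r)$ always, and $\|e_t\|\le\|\varepsilon_t\|$ if no replacement occurs. In any block, the root mean square $\bar e$ of the $\|e_t\|$ therefore satisfies
$$\mathbb E\bar e\le C(T)/\sqrt N+4\Gamma\sqrt\eta. \tag{5}$$

*Part 2: The smoothed value.* Integration along a segment gives $\bar f(\theta)-\bar f(0)=\mathbb E\langle\theta,Y_t+w_t^\circ\rangle$ in the first block. Hence
$$\mathbb E\big|\hat s(\theta)-\bar f(\theta)+\bar f(0)\big|\le R\big(2\Gamma/\sqrt N+\mathbb E\bar e\big). \tag{6}$$

*Part 3: The bias.* In the second block, let $\nu$ be the law of $Y_t$ and $\tilde\nu$ the empirical law of the $\hat g_t$. Partition $B_K$ into at most $(5K)^p$ cells of diameter at most $1$. Let $D$ be the total variation distance between the true and empirical cell frequencies of the $Y_t$. By Cauchy–Schwarz, $\mathbb ED\le\sqrt{(5K)^p/N}$.

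Couple $\nu$ with the empirical law of the $Y_t$ so that the cells agree with probability $1-D$. Then move each $Y_t$ to $\hat g_t$. This gives
$$\Delta_{r+1}(\nu,\tilde\nu)\le2K\sqrt D+\bar e. \tag{7}$$

Let $a=1/(K+r)$ and $\rho=\mathbf 1_{B_a}/\gamma(B_a)$. The density of $\gamma$ is radially nonincreasing, so $\rho\le(r/a)^p\le\Gamma^{3p}$. On $B_a$, each of $f(\theta+\cdot)$ and $\tilde f$ is within $1$ of its value at the origin. Proposition 1 therefore yields
$$\big|\hat b(\theta)-\bar f(\theta)+f(\theta)\big|\le2+8r(r+1)(1+3p\log\Gamma)+3r\Gamma^{3p/2}\Delta_{r+1}(\nu,\tilde\nu). \tag{8}$$

*Part 4: Conclusion.* For large $A_1$ we have $N\ge T/(4(3\Gamma)^p)$. By (5)–(8),
$$\big|\hat s_i(\theta)-\hat b_i(\theta)-L_i(\theta)+\bar L_i(0)\big|\le Ar^2p\log\Gamma+\zeta_{i,\theta},$$
where $\zeta_{i,\theta}\ge0$ and
$$\sum_{\theta\in\Theta_0}\mathbb E\zeta_{i,\theta}\le\Gamma^{Ap}\big(n^{-1/4}+\sqrt\eta\big).$$
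The last constant $A$ does not depend on $A_0$, because we bounded $r$ by $\Gamma$. Choose $A_0$ and $A_1$ large enough that the right side is at most $1$.

The constants $\bar L_i(0)$ do not affect the minimization, and restricting to $\Theta_0$ costs at most $1$. The expected gap is therefore at most $3+Ar^2p\log\Gamma=O(p^2\log^2\Gamma)$. ∎

## Appendix E: Proof of Lemma 3

Let $\tau(x)=\langle x,\nabla L_i(u+x)-z\rangle$ and $Q(a)=\mathbb P(\tau(X)\le a)$. For $\lambda\ge1$, monotonicity of the gradient gives $\tau(x/\lambda)\le\tau(x)/\lambda$ almost everywhere. A centered Gaussian vector satisfies $\mathbb P(X\in S/\lambda)\ge\lambda^{-p}\,\mathbb P(X\in S)$ for every measurable $S$. Hence
$$Q(\lambda s)\le\lambda^pQ(s). \tag{9}$$

The event $E=\{\|X\|<2\sqrt p\}$ has probability at least $1/2$. On $E$ we have $\|Y\|\le2K\le2\sqrt\Lambda$. It follows that, on $E$, $\kappa(Y)\ge1/2$ by Markov's inequality, and $\tau(X)\le4K\sqrt p\le2\Lambda$.

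Condition on the direction of $X$. Up to null sets, both $E$ and $\{\tau(X)\le s\}$ require $\|X\|$ to lie in an interval starting at zero. The conditional probability of their intersection is therefore at least the product of their conditional probabilities. Since $E$ is independent of the direction,
$$\mathbb P(E,\ \tau(X)\le s)\ge Q(s)/2.$$
For every real $\tau\le s$, including negative $\tau$, we have $q(\tau)\ge(\sin1)^{8(p+1)}\ge4^{-(p+1)}$. Thus
$$\mathbb EW\ge4^{-(p+2)}Q(s). \tag{10}$$

Since $Q(2\Lambda)\ge1/2$, inequality (9) gives
$$Q(s)\ge\frac12\Big(\frac{p^2}{2\Lambda^2}\Big)^p\ge2^{-p-1}e^{-\Lambda}.$$
Together with (10) and $\Lambda\ge p$, this proves $\mathbb EW\ge e^{-7\Lambda}$.

For $\tau>0$ we have $W\le(s/\tau)^{4(p+1)}$. Sum over the ranges $2^js<\tau\le2^{j+1}s$, using (9) and then (10):
$$\mathbb E\big[\tau W\,\mathbf 1\{\tau>2s\}\big]\le sQ(s)\sum_{j\ge1}2^{(p+1)(1-3j)}\le2\cdot4^{-(p+1)}sQ(s)\le8s\,\mathbb EW.$$
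The range $\tau\le2s$ contributes at most $2s\,\mathbb EW$. All these expectations are finite by (11) below. ∎

## Appendix F: Proof of Lemma 4

For complex $\zeta$ we have $|\sin\zeta/\zeta|\le e^{|\zeta|}$. So, for complex vectors $x,y$,
$$|q(x^\top y)|\le e^{16\sqrt{\Lambda\|x\|\|y\|}}\le e^{8\sqrt\Lambda(\|x\|+\|y\|)}.$$
Write $y=y_1+\mathrm iy_2$. The Gaussian tail bound gives
$$|\kappa(y)|\le e^{\|y_2\|^2/8}\kappa(y_1)\le\exp\Big(\tfrac18\|y_2\|^2-\tfrac18\big(\|y_1\|-6\sqrt\Lambda\big)_+^2\Big).$$
Also $\|(1,x,y)\|\le e^{\|x\|+\|y\|}$. Multiply these bounds, maximize over $y_1$, and use $9\sqrt\Lambda\,a\le A\Lambda+a^2/100$. This yields
$$\|\Phi(x,y)\|\le\exp\Big(A\Lambda+\frac{\|x\|^2}{100}+\frac{\|y_2\|^2}{7}\Big). \tag{11}$$
Cauchy's estimate on a unit disc gives the same bound for derivatives in real unit directions of $y$, with $6$ in place of $7$ and a larger $A$. We may therefore take
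$$V=\exp\Big(A\Lambda+\frac{4\|\delta\|^2+2\|\xi\|^2}{100}+\frac{\|\xi'\|^2}{6}\Big).$$
Every quadratic coefficient in $\log V^2$ is below $1/2$. Since $p\le\Lambda$, we get $\mathbb EV^2\le e^{A\Lambda}$.

For unbiasedness, set $X=\delta+v$. The arguments of $\Phi$ are then $(X+\zeta,\,Y+\zeta')$, where
$$\zeta=(\delta-v)+\mathrm i\sqrt2\,\xi,\qquad \zeta'=w+\mathrm i\,\xi'.$$
The pair $(\zeta,\zeta')$ is independent of $X$, and its law is invariant under multiplication by $e^{\mathrm i\alpha}$. Since $\Phi$ is entire,
$$\frac1{2\pi}\int_0^{2\pi}\Phi\big(X+e^{\mathrm i\alpha}\zeta,\ Y+e^{\mathrm i\alpha}\zeta'\big)\,d\alpha=\Phi(X,Y).$$
Take expectations. Fubini's theorem applies because $V$ is integrable. ∎

## Appendix G: Proof of Theorem 2

By (4), $\Lambda\ge p+K^2+\log R$. With $(u,z)=(u_k,z_{i,k})$ held fixed in (3), define
$$x_{i,k}=\frac{\mathbb E[WX]}{\mathbb EW},\qquad y_{i,k}=z_{i,k}+\frac{\mathbb E[WY]}{\mathbb EW}.$$
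By Lemmas 3 and 4, both have norm at most $e^{A\Lambda}$. This is at most $G$ when $A_2$ is large.

*Part 1: Estimation.* Given the past, the estimator formed from the uncorrupted replies of stage $k$ is unbiased and has mean error at most $e^{A\Lambda}/\sqrt N$. Corruption changes it by at most $\frac1N\sum_tV_t\|\varepsilon_{i,t}\|$. By Cauchy–Schwarz and (1), the expectation of this change, averaged over the stages, is at most $e^{A\Lambda}C(T)/N$.

Both $\omega$ and $\mathbb EW$ are at least $e^{-7\Lambda}$, and $|\omega-\mathbb EW|\le|\hat\Phi_0-\mathbb EW|$. Forming the ratios thus multiplies the error by at most $e^{A\Lambda}$. Projection onto $B_G$ does not increase it. Since $N\ge\sqrt T/2$, every worker satisfies
$$\frac1N\sum_k\mathbb E\big[\|\hat x_{i,k}-x_{i,k}\|+\|\hat y_{i,k}-y_{i,k}\|\big]\le e^{A\Lambda}n^{-1/4}\le n^{-3/16} \tag{12}$$
when $A_2$ is large.

*Part 2: Optimization.* Fix a realization of the run, and choose $g_i\in\partial L_i(\hat\theta)\subseteq B_K$. Apply convexity at $\hat\theta$ and at $u_k+X$:
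$$L_i(\hat\theta)-L_i(\theta^*)\le\langle g_i,\hat\theta-u_k-X\rangle+\langle z_{i,k}+Y,\ u_k+X-\theta^*\rangle.$$
This holds for almost every $X$. Integrate it with the normalized weight $W$ and use Lemma 3:
$$L_i(\hat\theta)-L_i(\theta^*)\le\frac{10p^2}\Lambda+\langle g_i,\hat\theta-u_k\rangle+\langle x_{i,k},z_{i,k}-g_i\rangle+\langle y_{i,k},u_k-\theta^*\rangle.$$
Average over $k$ and $i$. The term $\langle g_i,\hat\theta-u_k\rangle$ averages to zero.

On a set of diameter at most $D$, projected gradient descent with gradients bounded by $G$ and stepsize $D/(G\sqrt N)$ has average regret at most $DG/\sqrt N$ against every point. This follows by telescoping squared distances. Apply it to both updates of Algorithm 2, and use (12) to pass from the estimates to the true vectors. We obtain
$$\mathbb E[L(\hat\theta)-L(\theta^*)]\le\frac{10p^2}\Lambda+A(R+K)\,n^{-3/16}.$$
For $A_2\ge16$ we have $R+K\le2e^\Lambda\le2n^{1/16}$. The last term is therefore at most $An^{-1/8}=O(1/\log n)$. ∎

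## Appendix H: Proof of Theorem 3

In each part, either all workers hold $f_+$ or all hold $f_-$. Suppose that the two gaps sum to at least $\Delta$ at every point of $\Theta$, and that the two transcript laws are within total variation distance $1/2$. Then one of the expected gaps is at least $\Delta/4$. Without corruption, a round-by-round coupling shows that it suffices for the laws of a single reply to be within $1/(2mT)$ at every broadcast point.

*Part (a).* Our losses depend only on the first coordinate, so take $p=1$. Let $D$ be a positive integer, $k=(D+1)^2+1$ and $h=1/(2k)$. Divide $[0,1]$ into $k$ equal intervals with centers $x_j$. For $\|a\|_\infty=1$, define
$$g_a(x)=\Pi_{[0,1]}(x)+\sum_{j=1}^ka_j\big(h-|x-x_j|\big)_+.$$
This function is nondecreasing and $2$-Lipschitz, with values in $[0,1]$.

The Borsuk–Ulam theorem says that a continuous map from the $(k-1)$-sphere to $\mathbb R^{k-1}$ takes equal values at some pair of antipodal points. Hence some $a$ satisfies
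$$\int_0^1x^\alpha g_a(x)^\beta\,dx=\int_0^1x^\alpha g_{-a}(x)^\beta\,dx\qquad\text{for all integers }0\le\alpha,\beta\le D.$$
Choose $j$ with $|a_j|=1$, and let $f_\pm'=g_{\pm a}-x_j$. These losses are $1$-Lipschitz. Their sum is minimized at $x_j$, where each has gap $h^2/4$. So $\Delta=h^2/2$ is admissible.

After a common shift of $y$, the two reply densities differ by
$$\int_0^1\varphi_1(x-\theta)\big[\varphi_1(y-g_a(x))-\varphi_1(y-g_{-a}(x))\big]\,dx.$$
Expand in powers of $x$ and of $g_{\pm a}(x)$. All terms with $\alpha+\beta\le D$ cancel. Fourier inversion gives $\|\varphi_1^{(\alpha)}\|_\infty\le\sqrt{\alpha!}$, and the Hermite norm identity gives $\|\varphi_1^{(\beta)}\|_1\le\sqrt{\beta!}$. The total variation distance is therefore at most
$$\sum_{\alpha+\beta>D}\frac1{\sqrt{\alpha!\,\beta!}}\le e^{-D}\Big(\sum_{\alpha\ge0}\frac{e^\alpha}{\sqrt{\alpha!}}\Big)^2=Ae^{-D}.$$
This is at most $1/(2mT)$ for some $D=O(\log(2mT))$, which proves (a).

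*Part (b).* The Conway–Thompson theorem [20, Ch. II, Thm. 9.5] provides a self-dual lattice in $\mathbb R^p$ whose minimum squared length is at least the integer nearest to $\big(5/(3\operatorname{vol}B_1)\big)^{2/p}$. That squared length is a positive integer, and $\operatorname{vol}B_1\le(2\pi e/p)^{p/2}$. It is therefore at least $p/26$.

Set $d^2=p+\log(mn)$ and $b=p/(52d)$. Rescaling gives a lattice $\mathbb L$ with minimum distance at least $2b$, whose dual $\mathbb L^*$ has minimum distance $d$. By a packing argument, at most $(2j+3)^p\le5^{jp}$ dual points have norm below $(j+1)d$. Consequently
$$\epsilon:=\sum_{\xi\in\mathbb L^*\setminus\{0\}}e^{-\pi^2\|\xi\|^2}\le\sum_{j\ge1}5^{jp}e^{-\pi^2j^2d^2}\le2e^{-8p}(mn)^{-8}.$$

Choose $a$ with $\|a\|=b/2$, and define
$$\beta(x)=\frac{b^2}{16}\sum_{\lambda\in\mathbb L}\Big(1-\frac{\|x-\lambda\|^2}{b^2}\Big)_+^2,\qquad f_\pm(x)=\frac12\|x\|^2+\beta(x\mp a).$$
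The bumps have disjoint interiors. Thus $f_\pm$ are $(3/4)$-strongly convex and $(3/2)$-smooth. On $B_{2R}$ their gradients have norm at most $2R+b/4\le K$.

Since $f_-(x)=f_+(-x)$, their sum is minimized at $0$. Also $\|\nabla f_\pm(0)\|=3b/32$. A gradient step of length $b/16$ from $0$ stays in $\Theta$ and decreases the loss by at least $3b^2/1024$. Hence $\Delta=3b^2/512$ is admissible, and this has the order claimed in (b).

The reply density at broadcast $\theta$ is
$$P_\pm(y)=\int\varphi_1(x-\theta)\,\varphi_1\big(y-x-\nabla\beta(x\mp a)\big)\,dx.$$
Write $x=\pm a+c+\lambda$, with $c$ in a fundamental cell $\mathcal V$ and $\lambda\in\mathbb L$. For $y'=y-\nabla\beta(c)$, the integrand equals
$$\varphi_2(y'-\theta)\,\varphi_{1/2}\big(x-(\theta+y')/2\big).$$
By Poisson summation, the sum of the last factor over $\lambda$ lies between $(1-\epsilon)/|\mathcal V|$ and $(1+\epsilon)/|\mathcal V|$. It follows that
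$$|P_\pm-\bar P|\le\epsilon\bar P,\qquad \bar P(y)=\frac1{|\mathcal V|}\int_{\mathcal V}\varphi_2\big(y-\theta-\nabla\beta(c)\big)\,dc.$$
If $n=T$, then $\epsilon\le1/(2mT)$, and the proof is complete without corruption.

If $n<T$, then $C(T)^2=T/n$. The adversary uses a maximal coupling, independently for each worker, to change the law of each reply from $P_\pm$ to $\bar P$. The expected squared change is at most
$$2\int\|y-\theta\|^2\,|P_\pm-\bar P|\,dy\le6p\epsilon.$$
By Markov's inequality, this strategy exceeds (1) with probability at most $6pm^2n\epsilon\le1/4$. Let the adversary stop before that happens. Both transcript laws are then within $1/4$ of the same law, which proves (b).

*Part (c).* Set $b=\sqrt{p/e}\,(2mT)^{-1/p}$ and
$$f_\pm(x)=K\max\big\{\|x\|,\ (b\pm x_1)/2\big\}.$$
These functions agree outside $B_b$. Whatever the broadcast, a received parameter lies in $B_b$ with probability at most
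$$(2\pi)^{-p/2}\operatorname{vol}B_b\le\frac1{2mT}.$$
We have $f_++f_-\ge Kb$ everywhere, while each function takes the value $Kb/3$ at a point of norm $b/3$. Thus $\Delta=Kb/3$ is admissible, which proves (c). ∎
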